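# Limits of map-free matching of homoriented panoramic 2D scans in arbitrary environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines how well the offset between two panoramic 2D range scans of equal heading can be recovered from the scans alone. The environment is static but otherwise arbitrary, all ranges lie between $r$ and $R$, and the offset has length at most $T$. Three results are proved. First, exact continuous scans determine the offset for every finite $R$ if and only if $T\le\sqrt2\,r$. Second, if $T<\sqrt2\,r$ and each scan carries range errors of at most $W/2$, with $W$ sufficiently small, then the least achievable worst-case error is
$$W\left(\frac{\log(R/r)-\log(1+\log(R/r))}{\log(1+2r/T)}+O(1)\right),$$
where the last term is bounded by an absolute constant. Unequal noise levels are also covered. Third, for $N$ beams that each report their nearest obstacle, with $T=r/10$ and $R\ge400r$, the least worst-case error has order $\min\{r,\ W\log(R/r)+R^2/(rN)\}$ at every noise level. A correspondenceless algorithm attains this order.

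*Keywords:* robot localisation, scan matching, occlusion, worst-case error

## 1. Introduction

A robot whose heading is known can correct its location by comparing two range scans. Filotheou [1] studies this task for panoramic scans with bounded additive disturbances. His method compares the physical scan with one simulated in a map, moves the estimate according to the first Fourier coefficient of their difference, and simulates again. It establishes no correspondences and places no restriction on the shape of the environment.

That method iterates because of an unknown term in its expression for the offset: the mean displacement between the endpoints of the two scans, which depends on the environment. This raises a question about the scans rather than the method. *Do two homoriented scans already contain their offset, whatever the environment, and if so, how accurately?*

The difficulty is occlusion. Each sensor may see surfaces hidden from the other, so a mismatch between the scans need not refute a candidate offset. The worst-case guarantees for registration known to us depend on the amount of overlap or on having correct correspondences (subsection 2.3).

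We assume only bounds on the ranges and on the offset, and obtain matching upper and lower bounds. Exact scans determine the offset up to $\sqrt2$ times the shortest range, and in general no further. Below that threshold, small range errors are amplified by a factor that is logarithmic in the ratio of longest to shortest range; we find this factor up to an additive constant. For offsets up to a tenth of the shortest range, we also find the cost of finitely many beams, which is quadratic in the longest range.

The upper bounds share one idea. If two environments explain the same scans with different offsets, an obstacle can be passed from one to the other through one sensor and returned through the other sensor. Every round trip moves it towards the sensors, until it is forced into space known to be empty.

Section 2 formulates the problem and reviews earlier work. Section 3 states the results and proves the upper bounds. Section 4 constructs environments that attain them, and section 5 concludes.

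## 2. The overall problem & current solutions

### 2.1. Problem and objective formulation

A *scene* is a pair $(K,t)$, where $K\subset\mathbb R^2$ is a closed set of obstacles and the sensors stand at $0$ and $t$. Its scans are the following functions of the unit vector $\omega$:
$$a(\omega)=\min\{d\ge0:d\omega\in K\},\qquad b(\omega)=\min\{d\ge0:t+d\omega\in K\}.$$
For $T>0$ and $0<r<R<\infty$, let $\mathcal C(T,r,R)$ be the class of scenes with $|t|\le T$ and $r\le a,b\le R$. In particular, every obstacle is at least $r$ from both sensors. If $T<2r$, the sensors therefore see each other, so the offset is admissible in the sense of [1].

**Problem 1.** For an unknown scene in $\mathcal C(T,r,R)$, we are given functions $\tilde a,\tilde b$ with $|\tilde a-a|\le W_a$ and $|\tilde b-b|\le W_b$ everywhere. Estimate $t$.

The objective is to determine
$$E=\inf_{\hat t}\ \sup\ |\hat t(\tilde a,\tilde b)-t|.$$
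The supremum runs over scenes and disturbances. The infimum runs over all estimators, which may depend on $T,r,R,W_a,W_b$. Throughout,
$$W=W_a+W_b,\qquad \alpha=2W_a,\qquad\beta=2W_b,\qquad\varepsilon=\alpha+\beta=2W.$$
Logarithms are natural, and $\log_+=\max\{\log,0\}$.

### 2.2. Definitions

**Definition 1.** *Confusable scenes.* Two scenes $(K_1,t_1),(K_2,t_2)$ in $\mathcal C(T,r,R)$ are confusable if $|a_1-a_2|\le\alpha$ and $|b_1-b_2|\le\beta$ everywhere.

**Remark 1.** Two scenes are confusable exactly when some measurement fits both, since the means of their scans then provide one. In that case $E\ge|t_1-t_2|/2$. This is the usual two-point bound of set-membership estimation [2].

**Definition 2.** *Scans with $N$ beams.* Divide the circle of directions into $N\ge3$ equal closed arcs $I_j$. The readings are numbers $\tilde a_j,\tilde b_j$ with
$$\Big|\tilde a_j-\min_{I_j}a\Big|\le W_a,\qquad \Big|\tilde b_j-\min_{I_j}b\Big|\le W_b.$$
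The least worst-case error from these readings is denoted by $E_N$.

**Remark 2.** Unlike the rays of [1], these beams have width, because our obstacles may be arbitrarily thin. Taking infima over arcs turns a continuous measurement into valid readings, so $E_N\ge E$.

### 2.3. State-of-the-art approaches

In [1] it is argued that the Fourier iteration converges without disturbances and is ultimately bounded with them. The iteration needs a map, and the dependence of the bound on the environment is not quantified. We take the setting from that paper but use none of its results.

For stochastic noise, Censi [3] studies the accuracy of pose tracking through Cramér–Rao bounds. Laconte, Lisus and Barfoot [4] compute the worst effect of bounded faults on linearised ICP, for a given map and known data association. Rife and McDermott [5] quantify the bias that self-occluding columns and corners cause in voxel-based matching. They also note the familiar ambiguity of repeated structure, of which subsection 4.1 is an extremal instance.

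The closest results are worst-case bounds for registration. TEASER [6] starts from putative correspondences, enough of which must be correct. PASTA [7] needs no correspondences, and its bounds depend on the overlap of the two scanned regions. PESTO [8] is designed for limited overlap, and its bounds assume that the correspondences it selects are approximately correct. These methods also estimate rotation, which we do not. For translation, our bounds require no hypothesis on overlap or correspondences, and they come with lower bounds for all estimators.

Rejecting an alignment because one scan intrudes on the other's free space is an established idea; see Huber and Hebert [9]. So is branch-and-bound registration [10]. Our algorithm combines the two, and the contribution there is its error guarantee.

## 3. The achievable accuracy

### 3.1. Without disturbances

**Theorem 1.**

1. *If $T\le\sqrt2\,r$, then two scenes in $\mathcal C(T,r,R)$ with the same scans have the same offset.*
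2. *If $T>\sqrt2\,r$ and $R$ is sufficiently large, then $\mathcal C(T,r,R)$ contains two scenes with the same obstacles and the same scans whose offsets are more than $2r$ apart.*

Part 1 is proved in subsection 3.4 and part 2 in subsection 4.1. Since the obstacles agree in part 2, a perfect map would not raise the threshold.

### 3.2. With disturbances

**Theorem 2.** *Fix $0<r<R$, $0<T<\sqrt2\,r$ and $w\in[\frac12,1]$. Put*
$$L=\log\frac Rr,\qquad \Lambda=\log\Big(1+\frac r{wT}\Big),\qquad \Gamma=\frac{L-\log(1+L)}{\Lambda}.$$
*There is $W_0=W_0(T,r,R,w)>0$ such that, if $0<W\le W_0$ and $\max\{W_a,W_b\}=wW$, then*
$$\max\{1,\ \Gamma-10\}\,W\ \le\ E\ \le\ (\Gamma+21)\,W .$$
*The lower bound holds already for bounded, simply connected rooms.*

The upper bound is proved in subsection 3.5 and the lower bound in subsection 4.2. Both proofs use $\Lambda>\log(1+1/\sqrt2)>0.53$.

### 3.3. With finitely many beams

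**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $T=r/10$, $N\ge3$, $W_a,W_b\ge0$, and*
$$\mathcal E=W\log\frac{3R}r+\frac{R^2}{rN}.$$
*Algorithm 1 has error at most $C\min\{r,\mathcal E\}$ and uses $O((R/r)^2N^2\log N)$ operations on real numbers. If $R\ge400r$, then $E_N\ge c\min\{r,\mathcal E\}$.*

The algorithm is analysed in subsection 3.6. The lower bound is proved in subsection 4.3.

### 3.4. Proof of uniqueness when disturbances are absent

The two lemmas below allow disturbances, as they are needed again later. Fix confusable scenes with $T\le\sqrt2\,r$, and put $s=t_2-t_1$ and $\sigma=|s|$.

**Lemma 1 (relay).** *Let $\{i,j\}=\{1,2\}$ and $p\in K_i$. Then*
$$\mu p\in K_j\quad\text{for some }0<\mu\le1+\alpha/|p|,$$
$$t_j+\lambda(p-t_i)\in K_j\quad\text{for some }0<\lambda\le1+\beta/|p-t_i|.$$

*Proof.* For $\omega=p/|p|$ we have $a_j(\omega)\le a_i(\omega)+\alpha\le|p|+\alpha$. Take $\mu=a_j(\omega)/|p|$. The second claim is the same argument at the second sensor. ∎

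Suppose first that $0,t_1,t_2$ lie on a line with unit direction $\omega$. In each scene the sensors see each other, so their rays in direction $\omega$ end at the same point. Thus $t_i\cdot\omega=a_i(\omega)-b_i(\omega)$, and
$$\sigma\le\varepsilon\qquad\text{in the collinear case.}\tag{1}$$

Otherwise we use oblique coordinates $\langle z,\eta\rangle=z\,s/\sigma+\eta\,t_2$, in which $t_2=\langle0,1\rangle$ and $t_1=\langle-\sigma,1\rangle$. Let $\Pi$ be the parallelogram $-\sigma\le z\le0$, $0\le\eta\le1$, and put $\gamma=r-T/\sqrt2$.

**Lemma 2 (barrier).** *We have $\operatorname{dist}(K_1,\Pi)\ge\gamma-\varepsilon$. If $\varepsilon=0$, then $K_1$ has no point in $\Pi$ with $0<\eta<1$, even when $\gamma=0$.*

*Proof.* Let $\Delta$ be the triangle with vertices $v_0=0$, $v_1=t_1$, $v_2=t_2$, and let $m(x)=\min_i|x-v_i|$. For $x=\sum c_iv_i\in\Delta$, in barycentric coordinates,
$$2m(x)^2\le|x|^2+\sum c_i|x-v_i|^2=\sum c_i|v_i|^2\le\eta(x)\,T^2.\tag{2}$$

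Given $q\in K_1$, let $q'$ be the first point of $K_1$ on the segment from $0$ to $q$. It is a scan endpoint, so it lies within $\alpha$ of $K_2$. Hence $m(q')\ge r-\alpha$. Since $\Delta$ is convex and contains $0$, and $m$ is 1-Lipschitz,
$$\operatorname{dist}(q,\Delta)\ge\operatorname{dist}(q',\Delta)\ge\gamma-\alpha.$$
If $\varepsilon=0$ and $q\in\Delta$ has $\eta<1$, then $q'\in\Delta$ also has $\eta<1$. By (2), $m(q')<r$, which is impossible.

Finally, $\Pi=\Delta\cup(t_1-\Delta)$. For the second triangle, apply the same argument to the scenes $(t_i-K_i,t_i)$, whose scans are $b_i(-\omega)$ and $a_i(-\omega)$. ∎

Let $p_0$ be the first point of $K_2$ on the ray from $0$ through $\langle2R,\frac12\rangle$. The latter point has norm greater than $R$, so $p_0=\langle z_0,\eta_0\rangle$ with $0<z_0<2R$ and $\eta_0=z_0/(4R)$. Starting from $p_0$, Lemma 1 gives a chain of points $p_k=\langle z_k,\eta_k\rangle\in K_2$ and $q_k\in K_1$ with
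$$q_k=\langle z_k',\eta_k'\rangle=\langle\lambda_kz_k-\sigma,\ 1+\lambda_k(\eta_k-1)\rangle,\qquad p_{k+1}=\mu_kq_k.\tag{3}$$

Now let $\varepsilon=0$ and suppose $\sigma>0$. By (1) we are in the non-collinear case. All $\lambda_k,\mu_k$ lie in $(0,1]$, so all $\eta_k,\eta_k'$ lie in $(0,1)$. If $z_k>0$, then $z_k'>-\sigma$, and Lemma 2 forces $z_k'>0$. Therefore $0<z_{k+1}\le z_k-\sigma$ for every $k$, which is impossible. This proves part 1 of Theorem 1. ∎

### 3.5. Proof of the upper bound when disturbances are present

Disturbances let the chain spread sideways and pass around the barrier. We bound the rate at which it can do so.

Let $0<\varepsilon<\gamma$. Consider a non-collinear confusable pair with $\sigma=(\kappa+4)\varepsilon$, where $\kappa>0$, and put $\delta=\kappa\varepsilon$. Define the *excess* of a point by
$$\operatorname{ex}\langle z,\eta\rangle=\operatorname{dist}(\eta,[0,1]),$$
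and let $H$ be the half-strip $z>0$, $\operatorname{ex}\le r/T$.

**Step 1: the chain advances.** On $H$, both $|\eta t_2|$ and $|(\eta-1)t_2|$ are at most $T+r<3r$. So if $p_k,q_k\in H$, then
$$|p_k-t_2|\ge\max\{r,z_k-3r\}\ge z_k/4,\qquad |q_k|\ge\max\{r,z_k'-3r\}\ge z_k'/4.\tag{4}$$
The bounds of Lemma 1 then give $z_k'\le z_k+4\beta-\sigma$ and $z_{k+1}\le z_k'+4\alpha$. Each round trip in $H$ thus lowers $z$ by at least $\delta$. There is consequently a first index $n$ with $p_n\notin H$ or $q_n\notin H$, and
$$z_k\ge z_k'\ge(n-1-k)\delta\qquad(k<n).\tag{5}$$

**Step 2: it leaves $H$ with large excess.** We claim that
$$\max\{\operatorname{ex}p_n,\operatorname{ex}q_n\}\ge\max\{\gamma-\varepsilon,\ r-\sigma\}/T.\tag{6}$$
This is clear if either excess is greater than $r/T$. Otherwise, since $z_n>0$, we must have $-\sigma<z_n'\le0$. Lemma 2 gives $T\operatorname{ex}q_n\ge\gamma-\varepsilon>0$. So $\eta_n'<0$ or $\eta_n'>1$, and $q_n$ is within $\sigma+T\operatorname{ex}q_n$ of $0$ or of $t_1$. Both of these are at least $r$ from $q_n$, which proves (6).

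**Step 3: the excess begins late.** Put $J=\lceil16R\varepsilon/\delta^2\rceil$ and $k_0=\max\{0,n-1-J\}$. We show that $\operatorname{ex}p_{k_0}=0$.

Consider the slopes $\eta/z$ and $(1-\eta)/z$, whose sum is $1/z$. At $p_0$ both are at least $1/(4R)$. For $k<k_0$, the round trip (3) consists of three moves.

- The dilation by $\lambda_k$ about $t_2$ fixes the second slope. By (4), it lowers the first by at most $4\beta/z_k^2$.
- The translation by $-s$ reduces $z$ to $z_k'>0$. It cannot lower a nonnegative slope.
- The dilation by $\mu_k$ about $0$ fixes the first slope. It lowers the second by at most $4\alpha/(z_k')^2$.

By (5), these losses sum to at most
$$\sum_{j>J}\frac{4\varepsilon}{(j\delta)^2}\le\frac{4\varepsilon}{J\delta^2}\le\frac1{4R}.$$
By induction both slopes stay nonnegative up to $p_{k_0}$, as required.

**Step 4: the excess grows slowly.** Put
$$d_k=\min\{|p_k-t_2|,|q_k|\}\ge r,\qquad M_k=(1-\varepsilon/d_k)^{-1}.$$
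Write $\bar\lambda=1+\beta/d_k$, $\bar\mu=1+\alpha/d_k$ and $x=\operatorname{ex}p_k$. By (3), both $\eta_k'$ and $\eta_{k+1}$ lie in
$$\big[-\bar\mu(\bar\lambda x+\bar\lambda-1),\ \ \bar\mu(1+\bar\lambda x)\big].$$
We have $\bar\lambda\bar\mu\le M_k$. Also, $\bar\mu(\bar\lambda-1)$ and $\bar\mu-1$ are both at most $M_kw\varepsilon/d_k=w(M_k-1)$. Hence
$$w+\max\{\operatorname{ex}q_k,\operatorname{ex}p_{k+1}\}\le M_k\,(w+\operatorname{ex}p_k).\tag{7}$$

For $k_0\le k<n$, put $j=n-1-k\in[0,J]$. Then $d_k\ge\max\{r,j\delta-3r\}$ by (4) and (5). Bounding the terms $k=n$, $j=0$ and $j=J$ separately, and using $(J-1)\delta\le16R/\kappa$, we obtain
$$\sum_{k=k_0}^n\frac\varepsilon{d_k}\le\frac{3\varepsilon}r+\frac1\kappa\int_0^{16R/\kappa}\frac{dx}{\max\{r,x-3r\}}.$$
Since $(1-\varepsilon/r)\log M_k\le\varepsilon/d_k$, Step 3 together with (6) and (7) yields
$$\Big(1-\frac\varepsilon r\Big)\log\Big(1+\frac{\max\{\gamma-\varepsilon,r-\sigma\}}{wT}\Big)\le\frac{3\varepsilon}r+\frac1\kappa\Big(4+\log_+\frac{16R}{\kappa r}\Big).\tag{8}$$

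**Step 5: small disturbances.** Take any sequence of such pairs with $\varepsilon\to0$ and $\kappa\to\kappa_*\in(0,\infty]$. The left side of (8) stays away from zero, so $\kappa_*$ is finite. Hence $\sigma\to0$, and
$$\kappa_*\Lambda\le4+\log_+\frac{16R}{\kappa_*r}.$$
If the last term vanishes, then $\kappa_*<8$. Otherwise $y=\kappa_*\Lambda$ satisfies
$$y+\log y\le L+7+\log\Lambda.\tag{9}$$

Suppose $y>\Gamma\Lambda+7.5+\log\Lambda$. Then $y>\Gamma\Lambda+1\ge(1-1/e)(1+L)$, so $\log y>\log(1+L)-\frac12$. Adding the lower bounds for $y$ and $\log y$ contradicts (9). Therefore
$$\kappa_*\le\Gamma+\frac{7.5+\log\Lambda}\Lambda\le\Gamma+1+\frac{6.5}\Lambda<\Gamma+14.$$
Together with (1), this shows that for all sufficiently small $\varepsilon$, every confusable pair satisfies
$$\sigma\le(\Gamma+18)\,\varepsilon.\tag{10}$$

**Step 6: the feasible offsets lie near a line.** Fix a measurement and one scene $(K_1,t_1)$ that fits it. Let $p$ minimise $f(x)=|x|+|x-t_1|$ over $K_1$, and put $\nu=\nabla f(p)$. Since $|t_1|^2<2r^2$, the vectors $p$ and $p-t_1$ make an acute angle, so $|\nu|\ge\sqrt2$.

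The function $f$ is convex and 2-Lipschitz, and it does not increase when a point moves straight towards $0$ or $t_1$. Let $(K_2,t_2)$ also fit the measurement. We have $f(p)\ge2r>T$, so for small $\varepsilon$, (10) gives $f(-s)\le f(p-s)$ and $f(t_2)\le f(p+s)$.

Relay $p$ through the first sensor and back through the second. The result is $t_1+\lambda(x-t_1)\in K_1$, where $x=\mu p-s$ lies within $\alpha$ of the segment $[-s,p-s]$. Therefore
$$f(p)\le f(x)+2\beta\le f(p-s)+2\varepsilon.$$
The opposite order gives $\mu x\in K_1$ with $x$ within $\beta$ of $[t_2,p+s]$, so $f(p)\le f(p+s)+2\varepsilon$. Since $f(p\pm s)\le f(p)\pm\nu\cdot s+\sigma^2/r$, it follows that
$$|\nu\cdot s|\le2\varepsilon+\sigma^2/r.$$

For small $\varepsilon$, all offsets that fit the measurement thus lie within $1.5\varepsilon=3W$ of one line. By (10), their projections onto it lie in an interval of length $2(\Gamma+18)W$. The midpoint of this interval has error at most $(\Gamma+21)W$. ∎

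### 3.6. In algorithmic form

Let $T=r/10$. From the readings of Definition 2, form the sets
$$A^+=\bigcup_j\{d\omega:\omega\in I_j,\ d\ge\max\{0,\tilde a_j-W_a\}\},$$
$$B_j=\{d\omega:\omega\in I_j,\ d\ge0,\ |d-\tilde b_j|\le W_b\}.$$
The true obstacle set $K$ lies in $A^+$ and meets every $t+B_j$. Hence the *violation*
$$V(x)=\max_j\operatorname{dist}(x+B_j,A^+)$$
vanishes at $t$. It is also 1-Lipschitz.

**Algorithm 1.**

1. Start with the single square $[-T,T]^2$, and set $\ell=2T$.
2. While $\ell>r\mathcal E/R$: split every square into four, halve $\ell$, and discard each square whose centre $x$ has $V(x)>\ell$.
3. Return the centre of any remaining square.

**Lemma 3.** *There is an absolute constant $C_1$ such that every $x\in[-T,T]^2$ satisfies*
$$|x-t|\le C_1\Big(\mathcal E+\frac Rr\,V(x)\Big).$$

*Proof.* Put $\sigma=|t-x|<r/4$, $u=V(x)+14R/N$ and $\delta=\sigma-\varepsilon-u$. We may assume $\varepsilon,u\le r/100$ and $\delta>0$, since otherwise the claim is immediate.

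Given $p\in K$, choose a beam $I_j$ containing the direction of $p-t$. Some $v\in B_j$ and $q\in A^+$ satisfy $|q-x-v|\le V(x)$. Here
$$0<|v|\le\min\{R,|p-t|\}+\beta,\qquad |q|\ge r-\alpha.$$
By the definition of $A^+$, some beam of the first sensor contains both $q$ and a point $p'\in K$ with $|p'|\le\min\{R,|q|+\alpha\}$. Rotating within the two beams gives
$$q=x+\lambda(p-t)+\xi,\qquad p'=\mu q+\xi',\tag{11}$$
where
$$0<\lambda\le1+\frac\beta{|p-t|},\quad 0<\mu\le1+\frac\alpha{|q|},\quad|\xi|\le V(x)+\frac{7R}N,\quad|\xi'|\le\frac{7R}N.$$

Take orthonormal coordinates $(X,Y)$ with the $X$-axis in the direction of $t-x$. Then $Y(x)=Y(t)\in[-T,T]$. Iterate (11), starting from the first obstacle $p_0$ on the positive $X$-axis. Stop at the first index $n$ for which $p_n$ or $q_n$ has $|Y|>r/2$.

For $k<n$, both $p_k$ and $q_k$ have norm at least $0.99r$, and hence $|X|>0.8r$. Their abscissae stay positive: $X(p_k)>0.8r$ implies $X(q_k)\ge X(x)-u>-0.8r$, and $X(q_k)>0$ implies $X(p_{k+1})\ge-u$. Moreover,
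$$X(q_k)\le X(p_k)-\sigma+\beta+V(x)+7R/N,\qquad X(p_{k+1})\le X(q_k)+\alpha+7R/N.$$
So $n$ is finite, $(n-1)\delta\le R$, and
$$d_k:=\min\{|p_k-t|,|q_k|\}\ge0.7r+(n-1-k)\delta\qquad(k<n).$$
Since also $d_n\ge0.99r$,
$$S:=\sum_{k=0}^n\frac\varepsilon{d_k}\le0.03+\frac\varepsilon\delta\log\frac{3R}r.$$

Now follow the quantity $T+\max\{|Y|,T\}$, which starts at $0.2r$ and comes to exceed $0.6r$. The first move in (11) multiplies it by at most $1+\beta/d_k$ and adds at most $|\xi|$. The second multiplies it by at most $1+\alpha/d_k$ and adds at most $|\xi'|$. Thus
$$0.6r<e^S\big(0.2r+(n+1)u\big)\le e^S\big(0.22r+uR/\delta\big).$$
If both $\delta\ge2\varepsilon\log(3R/r)$ and $\delta\ge10uR/r$, the right side is at most $0.32e^{0.53}r<0.55r$. So one of these two inequalities fails, which proves the lemma. ∎

A square containing $t$ is never discarded. In every round $\ell>r\mathcal E/(2R)$, so by Lemma 3 the surviving centres lie within $O(\ell R/r)$ of $t$. There are therefore $O((R/r)^2)$ of them. There are $O(\log N)$ rounds, because $r\mathcal E/R\ge r/N$. Evaluating $V$ takes $N^2$ distance computations between regions bounded by at most four straight or circular pieces.

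The output has error at most $2C_1\mathcal E$, or at most $T\le\mathcal E$ if no round is run. Its error is also less than $r/4$. This proves the upper bound in Theorem 3. ∎

### 3.7. Commentary

The logarithm in Theorem 2 is caused by occlusion. If both sensors see the same obstacle points, then for every unit vector $v$,
$$t\cdot v=\sup_\omega a(\omega)\,\omega\cdot v-\sup_\omega b(\omega)\,\omega\cdot v.$$
Every component of $t$ is then known to within $W$. With occlusion, the logarithm persists even when one scan is exact ($w=1$).

On the other hand, $\Gamma\le1$ once $T\le r^2/R$. This quantifies, for small disturbances, the benefit of simulating a new scan from an improved estimate, as is done in [1].

Part 1 of Theorem 1 holds in every dimension, by restricting both scenes to a plane through $0,t_1,t_2$.

The results do not cover heading errors, missing returns, outliers or moving obstacles. The constants have not been optimised, and at indoor values of $R/r$ the additive constants of Theorem 2 exceed $\Gamma$. Algorithm 1 has not been tested experimentally.

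## 4. Worst-case environments

In this section $(X,Y)$ are Cartesian coordinates. When a room is specified, $K$ is the complement of its interior.

### 4.1. Beyond the threshold

Let $T>\sqrt2\,r$, and choose $m$ with $r<m\le\min\{T/\sqrt2,\,1.1r\}$. Let $K$ consist of the half-planes $Y\le-m$ and $Y\ge2m$, together with the partitions
$$\{(2j+1)m\}\times[-m,m-r],\qquad\{2jm\}\times[r,2m],\qquad j\in\mathbb Z.$$

The origin is at distance $r$ from $K$. Its rays of absolute slope at most $(m-r)/m$ meet a partition at $X=\pm m$. All other rays are stopped within a bounded distance, at the latest by the half-planes. The map $x\mapsto(m,m)-x$ preserves $K$, so the same bounds hold at $(m,m)$.

Since $K$ has period $(2m,0)$, the offsets $(m,m)$ and $(-m,m)$ give identical scans. This proves part 2 of Theorem 1. ∎

### 4.2. Amplification of range errors

Exchanging the sensors by $(K,t)\mapsto(t-K,t)$ if necessary, assume $W_a=wW$ with $w\ge\frac12$.

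First take a circular room of radius $(r+R)/2$ centred at $(w\tau,0)$, with $t=(\tau,0)$. Its two scans differ from the constant $(r+R)/2$ by at most $w|\tau|$ and $(1-w)|\tau|$. Opposite values of $\tau$ therefore give
$$E\ge\min\{W,\ T,\ (R-r)/2\}.\tag{12}$$

The logarithm comes from a room whose walls both sensors see at grazing incidence.

**Lemma 4.** *Let $0<h\le\sqrt2\,r$, $\kappa\ge1$ and $Q=1+r/(wh)$. For $|\tau|\le r/4$ there are bounded, simply connected rooms, with offset $t=(\tau,h)$, whose ranges lie in $[r,\,43\kappa rQ^{\kappa+1}]$ and whose scans satisfy*
$$|a_\tau-a_{\tau'}|\le\frac w\kappa|\tau-\tau'|,\qquad|b_\tau-b_{\tau'}|\le\frac{1-w}\kappa|\tau-\tau'|.$$

*Proof.* Put $h_0=(1-\frac w{2\kappa})h$. On $[h_0,h+r]$ define
$$g(Y)=wY+(1-w)\max\{Y-h,0\},\qquad\chi(Y)=\frac{wY}{g(Y)},$$
$$\Psi(Y)=5r\exp\Big(\kappa\int_Y^{h+r}\frac{dy}{g(y)}\Big),\qquad\Phi=\Psi-3r\ge2r.$$
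Then $0<\chi\le1$, with $\chi=1$ for $Y\le h$, and $|\chi'|\le1/g$ for $Y\ne h$. Put $Z=\Psi(h_0)(h+r)/(h-h_0)$. The room is the union of a hall and a bay:
$$\{|X|\le Z,\ -r\le Y\le h_0\}\ \cup\ \{|X-\tau\chi(Y)|\le\Phi(Y),\ h_0\le Y\le h+r\}.$$
The first sensor is in the hall and the second is in the bay.

*Ranges.* Every boundary point either has $Y\in\{-r,h+r\}$ or is at horizontal distance at least $7r/4$ from both sensors. So all ranges are at least $r$. They are at most $Z+3r$. Bernoulli's inequality gives
$$\Psi(h_0)=5rQ^\kappa(h/h_0)^{\kappa/w}\le10rQ^\kappa,$$
and $(h+r)/(h-h_0)\le4\kappa Q$. Thus $Z+3r\le43\kappa rQ^{\kappa+1}$.

*Side walls.* The distance $\rho$ from either sensor to a side-wall point of the bay at height $Y$ is at most $\Phi+r/4+h+r\le\Psi-r/4$. Hence
$$-\frac d{dY}(\Phi\pm\tau\chi)\ge\frac{\kappa\Psi-r/4}g\ge\frac{\kappa\rho}g.\tag{13}$$

*The first scan.* Rays that end on the bottom or end walls of the hall have ranges independent of $\tau$. Any other ray has the form $X=\pm mY$ with $m\ge0$. It ends at the height where the decreasing function $\Phi\pm\tau\chi-mY$ vanishes, or at the appropriate end of $[h_0,h+r]$ if there is no zero. This height is a Lipschitz function of $\tau$. By (13), almost everywhere,
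$$\Big|\frac{dY}{d\tau}\Big|\le\frac{\chi g}{\kappa\rho}=\frac{wY}{\kappa\rho}.$$
Since $\rho/Y$ is constant along the ray, $|d\rho/d\tau|\le w/\kappa$.

*The second scan.* For an upward ray $X-\tau=\pm m(Y-h)$, apply the same argument to $\Phi\pm\tau(\chi-1)-m(Y-h)$. It gives
$$\Big|\frac{dY}{d\tau}\Big|\le\frac{(1-\chi)g}{\kappa\rho}=\frac{(1-w)(Y-h)}{\kappa\rho},$$
so $|d\rho/d\tau|\le(1-w)/\kappa$.

At heights up to $h$, the bay moves rigidly with the second sensor. A horizontal or downward ray either ends on that part of the bay or enters the hall. In the latter case it reaches $Y=-r$ with
$$|X-\tau|\le\Phi(h_0)\frac{h+r}{h-h_0}\le Z-3r,$$
so it never meets an end wall. In both cases its range is independent of $\tau$. ∎

If $\Gamma<11$, the lower bound in Theorem 2 follows from (12). Otherwise take $\kappa=\Gamma-10$, so that $1\le\kappa\le2L$. Then
$$\log(43\kappa)+(\kappa+1)\Lambda\le L+\log86-9\Lambda<L.$$
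For a fixed $h<T$ close enough to $T$, the ranges in Lemma 4 are therefore at most $R$. For small $W$, the scenes with $\tau=\pm\kappa W$ belong to $\mathcal C(T,r,R)$ and are confusable. Hence $E\ge\kappa W$, which completes the proof of Theorem 2. ∎

### 4.3. The cost of finitely many beams

Let $T=r/10$, $R\ge400r$ and $h=r/20$. We treat the two terms of $\mathcal E$ separately.

*The range term.* Let $W>0$. If $L=\log(R/r)\ge12$, take $\kappa=L/12$ in Lemma 4. Then $Q\le41$ and $43\kappa Q^{\kappa+1}\le e^{12\kappa}=R/r$. The scenes with $\tau=\pm\min\{\kappa W,r/20\}$ are confusable. Using (12) when $L<12$, we obtain in all cases
$$E_N\ge E\ge c_1\min\{r,\ W\log(3R/r)\}\tag{14}$$
for an absolute constant $c_1>0$.

*The angular term.* We construct rooms with identical exact readings. Put $D=R/100\ge4r$ and $\varphi=2\pi/N$, and suppose first that $\varphi\le r/(160D)$. Choose the positive $Y$-axis along a beam edge, so that the beams are symmetric about it.

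The beam edges of the first sensor cross the segment from $(D,2r)$ to $(2D,0)$ at points $P_j=(X_j,Y_j)$. Keep those with $D\le X_1<\dots<X_J<2D$. Along the segment, the bearing is $\arctan(4r/X-2r/D)$, whose derivative has modulus between $r/(2D^2)$ and $4r/D^2$. It follows that
$$G_j:=X_{j+1}-X_j\ge\frac{\varphi D^2}{4r},\qquad Y_1\ge2r-\frac r{40}>h+r,\qquad0<Y_J\le\frac h2.$$

Let $F$ be the even step function that equals $Y_j$ when $X_j$ is the nearest of these abscissae to $|X|$. For
$$|\tau|\le\tau_0:=\min\Big\{\frac r{20},\ \frac{\varphi D^2}{16r}\Big\},$$
take the offset $(\tau,h)$ and the room
$$\{|X|\le90D,\ -r\le Y\le F(X-\tau)\}.$$
The offset is shorter than $T$, and all ranges lie in $[r,R]$.

In the frame of the second sensor, only the end walls move. A ray still in the room at $|X-\tau|=2D$ has descended by at least $h/2$, so it meets $Y=-r$ no later than $|X-\tau|=84D$. The end walls are thus invisible, and the second scan is independent of $\tau$.

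In the frame of the first sensor, only the steps move. The step between $P_j$ and $P_{j+1}$ keeps its abscissa in $[X_j+G_j/4,\ X_{j+1}-G_j/4]$, so it stays inside the beam bounded by these two points. An obstacle in that beam to the left of the step has $Y\ge Y_j$, and hence norm at least $|P_j|$. Every other obstacle in the beam has $X\ge X_j+G_j/4$ and $Y\ge Y_{j+1}$. Its squared norm is at least
$$|P_j|^2+\frac{DG_j}2-4r\cdot\frac{2rG_j}D\ge|P_j|^2.$$
The reading is therefore $|P_j|$ for every $\tau$. The mirror-image beams behave in the same way, and the remaining beams are unaffected. Hence $E_N\ge\tau_0$.

If $\varphi>r/(160D)$, subdivide the beams equally so that their width lies in $(r/(320D),\,r/(160D)]$, and apply the construction to the finer beams. Equal fine readings give equal coarse readings, so $E_N\ge r/1280$.

In both cases $E_N\ge c_2\min\{r,R^2/(rN)\}$ for an absolute constant $c_2>0$. Together with (14), this completes the proof of Theorem 3. ∎

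## 5. Conclusions

Two exact, bounded, homoriented panoramic scans of a static environment determine their offset whenever it is known to be at most $\sqrt2$ times their shortest range, and this constant is best possible. Below the threshold, occlusion amplifies small range errors by a logarithmic factor, determined here up to an additive constant. For nearest-return beams, with $T=r/10$ and $R\ge400r$, a search using only free-space consistency is optimal up to a constant factor. The corresponding limits for unknown heading are not addressed here.
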